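# An Optimal First-Order Reduction for Constrained Contextual Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider constrained contextual bandits (CCB) with adversarial contexts and realizable losses and resource consumptions. The known guarantees grow polynomially with the horizon. We give a reduction to online log-loss regression whose regret and cumulative constraint violation (CCV) scale instead with the benchmark's loss and the amount of resource available. Suppose there are $K$ actions and $m$ resources, the regression error is $U$, the benchmark's loss is at most $L$, the per-round allowances sum to at most $A$, and the long-term budget is $B$. For any $\sqrt{KUL}\le R\le L$, the reduction attains regret $O(R)$ and CCV of order
$$\frac{KUL}{R}\log(2m)+\sqrt{KUA\log\frac{2mL}{R}}+B\log\frac{2mL}{R},$$
without Slater's condition. Under mild conditions on the parameters, we prove a lower bound that matches this expression up to absolute constants, including every logarithm.

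## 1. Introduction

In a constrained contextual bandit, a learner repeatedly observes a context and picks an action, which incurs a loss and consumes resources. A model that routes queries under a compute budget is one example, and a treatment policy with a cap on adverse events is another. In such applications the best feasible policy often makes few mistakes, and the permitted consumption is far below the number of rounds $T$. An error of order $\sqrt T$ can then exceed both the optimal loss and the entire budget.

Sarkar and Sinha (2026) reduced CCB with adversarial contexts to online regression. Against a benchmark that is feasible in expectation in every round, their main theorem bounds regret and CCV by $O(\sqrt K\,T^{3/4}U^{1/4})$. For almost surely feasible and knapsack benchmarks, it gives regret $O(\sqrt{KUT})$ and CCV $\tilde O(\sqrt{KUT}+B)$. Pandit, Ganguly and Ghosh (2026) later obtained regret $O(\sqrt{KUT}/\zeta)$ and CCV $O(\sqrt{KUT})$ when a Slater margin $\zeta$ is known. Without constraints, however, the horizon can be replaced by the benchmark's loss $L^\star$ (Foster and Krishnamurthy, 2021).

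We show that this *first-order* regret is attainable under constraints, and we determine how much violation it requires. Our contributions are as follows.

- **First-order bounds.** One algorithm attains regret $O(\sqrt{KUL^\star}+KU)$ against all the adversarial-context benchmarks of Sarkar and Sinha. It needs no knowledge of $L^\star$ or of the total allowance. For almost surely feasible benchmarks, its CCV is also $O(\sqrt{KUL^\star}+KU)$ (Theorem 5).
- **The optimal trade-off.** A single parameter trades regret against violation. The resulting curve is optimal up to absolute constants, simultaneously in $K,U,L,A,B$ and $m$ (Theorem 6).
- **Square-loss oracles.** The first-order bounds use a log-loss oracle, which needs only realizability of the means. Given a square-loss oracle instead, the same algorithm improves the $T^{3/4}$ rates to regret $O(\sqrt{KUT})$ and CCV $O(\sqrt{KUT\log T})$.

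We do not treat part (f) of the theorem of Sarkar and Sinha, which concerns stochastic contexts. Appendix A compares our results with earlier work and credits the ideas that we borrow.

## 2. Problem Formulation

There are $K\ge2$ actions and $m\ge1$ resources. In round $t$, an adaptive adversary reveals a context $x_t$ and allowances $b_{t,i}\in[0,1]$ for $i\in[m]$. The learner chooses $p_t\in\Delta_K$ and draws $a_t\sim p_t$. It then observes the random loss and the $m$ random consumptions of $a_t$, all in $[0,1]$. Play continues for all $T$ rounds.

**Assumption 1 (Realizability).** There are $\ell^\star\in\mathcal F$ and $c_i^\star\in\mathcal G_i$, for known classes of $[0,1]$-valued functions, such that, given the past and $(x_t,a_t)$, the loss has mean $\ell^\star(x_t,a_t)$ and consumption $i$ has mean $c_i^\star(x_t,a_t)$.

We write $\ell_t=\ell^\star(x_t,\cdot)$, $c_{t,i}=c^\star_i(x_t,\cdot)$, $A_{t,i}=\sum_{s\le t}b_{s,i}$ and $A_i=A_{T,i}$. The symbols $O$ and $\Omega$ hide only absolute constants.

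### 2.1 Online Regression Oracle

Before the learner acts, an oracle supplies predictions $\hat\ell_t,\hat c_{t,i}\in[0,1]^K$. Define
$$H_p(u,u')=\sum_a p(a)\big(\sqrt{u(a)}-\sqrt{u'(a)}\big)^2,\qquad d_{t,0}=H_{p_t}(\hat\ell_t,\ell_t),\qquad d_{t,i}=H_{p_t}(\hat c_{t,i},c_{t,i}).$$
The learner is given a number $U\ge1$. Our upper bounds hold on every sample path in the event
$$\mathcal E=\Big\{\textstyle\sum_{t\le T}d_{t,i}\le U\ \text{ for } i=0,\dots,m\Big\}.$$
If the oracle has log-loss regret at most $\mathrm{Reg}$, then $\mathbb P(\mathcal E)\ge1-\delta$ for $U=\mathrm{Reg}+2\log((m+1)/\delta)$ (Lemma 8). For finite classes, exponential weights gives $\mathrm{Reg}=\log\max\{|\mathcal F|,|\mathcal G_1|,\dots,|\mathcal G_m|\}$.

### 2.2 Offline Benchmarks

Fix known budgets $B_i\ge0$. A sequence $q_1,\dots,q_T\in\Delta_K$, chosen in hindsight, is *admissible* if
$$\sum_t\big(\langle c_{t,i},q_t\rangle-b_{t,i}\big)^+\le B_i\quad\text{for all } i.$$
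Thus an allowance expires with its round, while a budget can be spent at any time. We assume that an admissible sequence exists. Let $L^\star$ be the least value of $\sum_t\langle\ell_t,q_t\rangle$ over such sequences.

Sarkar and Sinha have one resource, a reward $f\in[-1,1]$ and a cost $g\in[-1,1]$. With loss $(1-f)/2$, their benchmarks are admissible under the following choices.

| Benchmark | Consumption | $b_t$ | $B$ |
|---|---|---|---|
| Feasible in expectation | $(1+g)/2$ | $1/2$ | $0$ |
| Almost surely feasible | $g^+$ | $0$ | $0$ |
| Knapsack ($g\ge0$, budget $B_T$) | $g$ | $0$ | $B_T$ |

The second row needs the mean of $g^+$ to be realizable, as does their proof for that benchmark. Otherwise the first row applies.

### 2.3 Performance Metrics

We bound
$$\mathsf{Regret}=\sum_t\langle\ell_t,p_t\rangle-L^\star,\qquad \mathsf{CCV}_i=\sum_t\big(\langle c_{t,i},p_t\rangle-b_{t,i}\big)^+ .$$
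Up to rescaling, their expectations dominate the metrics of Sarkar and Sinha. Our CCV is stricter, because slack in one round cannot cancel a violation in another.

## 3. Preliminaries

For $u\in\mathbb R^K$ and $\eta>0$, the *inverse gap weighting* distribution $p=\mathsf{IGW}_\eta(u)$ is
$$p(a)=\frac{\eta}{u(a)-\alpha},$$
where $\alpha<\min_a u(a)$ is the unique normalizing constant (Foster and Rakhlin, 2020; Foster et al., 2020). It is continuous in $(u,\eta)$.

**Lemma 2.** Let $p=\mathsf{IGW}_\eta(u)$, $q\in\Delta_K$ and $\kappa(q)=\sum_a q(a)/p(a)$. Then
$$\langle u,p\rangle=\langle u,q\rangle+K\eta-\eta\kappa(q).\tag{1}$$
For all $w,w'\in[0,1]^K$, we have $H_q(w,w')\le\kappa(q)H_p(w,w')$ and
$$\langle w,q\rangle\le\langle w',q\rangle+2\sqrt{\langle w',q\rangle H_q(w,w')}+H_q(w,w').\tag{2}$$

*Proof.* For (1), substitute $u(a)=\alpha+\eta/p(a)$. The second claim follows from $q(a)\le\kappa(q)p(a)$. For (2), square the triangle inequality for $\sqrt w$ and $\sqrt{w'}$ in $L^2(q)$. ∎

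## 4. Constrained Contextual Bandits via a First-Order Regret Decomposition

**Algorithm 1.** The inputs are $U$, the budgets $B_i$, and parameters $\omega\ge KU$ and $L_0\ge0$. The defaults are $\omega=KU$ and $L_0=0$. Set $S_1=\omega+L_0$ and $Q_{1,i}=0$. In round $t$:

1. Observe $x_t$, the allowances and the predictions. Set
$$r_t=\sqrt{\omega S_t},\qquad Z_{t,i}=\frac{r_t}{m}+Q_{t,i},\qquad Z_t=\sum_iZ_{t,i},\qquad \Lambda_{t,i}=1+\log\frac{Z_{t,i}}{Z_{1,i}}.$$
2. Set the exploration rate and the slacks:
$$\epsilon_t=\frac14\min\Big\{1,\frac{\sqrt{r_tZ_t}}{S_t}\Big\},\qquad \sigma_{t,i}=\sqrt{\frac{KU\Lambda_{t,i}}{1+A_{t,i}}},\qquad \beta_{t,i}=\min\{\epsilon_t,\sigma_{t,i}\}.$$
3. Set the prices $\lambda_{t,i}=Z_{t,i}/W_{t,i}$, where $W_{t,i}=8B_i+48KU/\beta_{t,i}$.
4. Choose $p_t$ as in Section 4.1, play $a_t\sim p_t$, and update the oracle.
5. With $v_{t,i}=(\langle\hat c_{t,i},p_t\rangle-(1+\sigma_{t,i})b_{t,i})^+$, update
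$$S_{t+1}=S_t+\langle\hat\ell_t,p_t\rangle,\qquad Q_{t+1,i}=Q_{t,i}+\lambda_{t,i}v_{t,i}.$$

The positive part is applied to the consumption of the whole mixed action. This keeps the queues monotone without penalizing a benchmark that mixes cheap and expensive actions. The exploration rate grows with the queues, which lets the prices rise faster than exponentially and saves a logarithm in the CCV.

### 4.1 Surrogate Loss Functions

We drop the index $t$. Define
$$\hat F(p)=\langle\hat\ell,p\rangle+\sum_i\lambda_i\big(\langle\hat c_i,p\rangle-(1+\sigma_i)b_i\big)^+,\qquad F(q)=\langle\ell,q\rangle+\sum_i\lambda_i\big(\langle c_i,q\rangle-b_i\big)^+.$$
Let $y=\min_{p\in\Delta_K}\hat F(p)$, which is the value of a linear program. If $y=0$, the learner plays a minimizer.

If $y>0$, define for each $\mu\in\prod_i[0,\lambda_i]$
$$\eta(\mu)=\frac1K\Big(\epsilon y+\sum_i\mu_i\sigma_ib_i\Big),\qquad p(\mu)=\mathsf{IGW}_{\eta(\mu)}\Big(\hat\ell+\sum_i\mu_i\hat c_i\Big),\tag{3}$$
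and $e_i(\mu)=\langle\hat c_i,p(\mu)\rangle-(1+\sigma_i)b_i$. The learner plays $p(\mu)$ for a vector $\mu$ satisfying
$$\mu_ie_i(\mu)=\lambda_ie_i(\mu)^+\quad\text{for all } i.\tag{4}$$

Such a vector exists. By Brouwer's theorem, the map that projects $\mu+e(\mu)$ onto the box has a fixed point. At that point, $e_i>0$ forces $\mu_i=\lambda_i$ and $e_i<0$ forces $\mu_i=0$.

For $m=1$, bisection solves (4). For general $m$ and fixed $\eta$, the conditions on $(p,\mu)$ are the optimality conditions of the convex program $\min_p\hat F(p)-\eta\sum_a\log p(a)$, and one scalar equation for $\eta$ remains. We assume that these equations are solved exactly.

### 4.2 Bounding the Regret of the Surrogate Losses

The second term of $\eta$ in (3) is paid for exactly by the slack in $\hat F$. The only remaining cost of exploration is therefore $\epsilon y$, however large the prices and allowances are.

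**Lemma 3.** Let $D=d_0/\epsilon+\sum_i\lambda_id_i/\beta_i$. For every $q\in\Delta_K$, the played distribution $p$ satisfies
$$\hat F(p)\le F(q)+\epsilon y+6KD.$$

*Proof.* If $y=0$, then $\hat F(p)=0$, so assume $y>0$. By (4), $\hat F(p)=\langle\hat\ell,p\rangle+\sum_i\mu_ie_i(\mu)$. By (1) and (3), for every $q$,
$$\hat F(p)=\langle\hat\ell,q\rangle+\sum_i\mu_i\big(\langle\hat c_i,q\rangle-b_i\big)-\eta\kappa(q)+\epsilon y.\tag{5}$$
Evaluating (5) at a minimizer of $\hat F$ gives
$$\hat F(p)\le y+\sum_i\mu_i\sigma_ib_i+\epsilon y=y+K\eta\le 2K\eta/\epsilon.\tag{6}$$

If $d_0+\sum_i\mu_id_i\ge\eta/2$, then (6) gives $\hat F(p)\le4KD$. If $F(q)\ge\hat F(p)$, the claim is immediate. Suppose that neither holds.

Since $\beta_i\langle c_i,q\rangle\le\epsilon(\langle c_i,q\rangle-b_i)^++\sigma_ib_i$, equations (3) and (6) give
$$\epsilon\langle\ell,q\rangle+\sum_i\mu_i\beta_i\langle c_i,q\rangle\le\epsilon F(q)+\sum_i\mu_i\sigma_ib_i\le3K\eta .$$
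By Cauchy–Schwarz,
$$\sqrt{\langle\ell,q\rangle d_0}+\sum_i\mu_i\sqrt{\langle c_i,q\rangle d_i}\le\sqrt{3K\eta D}.$$
Now apply (2) to each prediction in (5), using $H_q\le\kappa H_p$ with $\kappa=\kappa(q)$:
$$\hat F(p)\le F(q)+\epsilon y+2\sqrt{3KD\,\eta\kappa}+\frac{\eta\kappa}{2}-\eta\kappa\le F(q)+\epsilon y+6KD.$$
The last step uses $2\sqrt{ax}-x/2\le2a$. ∎

Write $\hat L=\sum_t\langle\hat\ell_t,p_t\rangle$, $Q=\sum_iQ_{T+1,i}$, $S=S_{T+1}$, $r=\sqrt{\omega S}$ and $Z=r+Q$.

**Lemma 4 (Regret Decomposition Inequality).** On $\mathcal E$,
$$\hat L+\tfrac14Q\le L^\star+27r\qquad\text{and}\qquad \mathsf{Regret}+\tfrac14Q\le30r.\tag{7}$$

*Proof.* Sum Lemma 3 along an optimal admissible sequence. The left sides sum to $\hat L+Q$. We bound the right sides using the monotonicity of $S_t$ and $Z_{t,i}$.

*Benchmark.* If $B_i>0$, then $\lambda_{t,i}\le Z_{T+1,i}/(8B_i)$. If $B_i=0$, the benchmark pays no penalty on resource $i$. Hence $\sum_tF_t(q_t)\le L^\star+Z/8$.

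*Consumption errors.* Since $\lambda_{t,i}/\beta_{t,i}\le Z_{T+1,i}/(48KU)$, we have $6K\sum_{t,i}\lambda_{t,i}d_{t,i}/\beta_{t,i}\le Z/8$.

*Loss errors.* Since $Z_t\ge r_t$ and $S_t\ge r_t$, we have $1/\epsilon_t\le4S_t/r_t\le4r/\omega$. Hence $6K\sum_td_{t,0}/\epsilon_t\le24r$.

*Exploration.* Since $y_t\le\hat F_t(p_t)$ and $\epsilon_t\le1/4$,
$$\sum_t\epsilon_ty_t\le \frac Q4+\frac{\omega^{1/4}\sqrt Z}{4}\sum_t\frac{S_{t+1}-S_t}{S_t^{3/4}}.$$
As $S_t\ge2$, we have $S_{t+1}\le\frac32S_t$. The last sum is therefore at most $\frac32\int_0^Sx^{-3/4}dx=6S^{1/4}$, and
$$\sum_t\epsilon_ty_t\le \frac Q4+\frac32\sqrt{rZ}\le\frac Q4+\frac Z4+\frac{9r}4.$$

Adding the four bounds gives $\hat L+Q\le L^\star+\frac34Q+27r$, which is the first claim. By (2) and Cauchy–Schwarz, $\sum_t\langle\ell_t,p_t\rangle\le\hat L+2\sqrt{U\hat L}+U\le\hat L+3r$. This gives the second. ∎

## 5. Performance Bounds for Algorithm 1

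**Theorem 5.** On $\mathcal E$, Algorithm 1 satisfies the following bounds. Parts (b)–(e) take $m=1$, and parts (b)–(d) use the default parameters.

**(a) General trade-off.** Let $\Gamma=\sqrt{1+(L^\star+L_0)/\omega}$. Then $\mathsf{Regret}=O(\omega\Gamma)$ and, for every $i$,
$$\mathsf{CCV}_i=O\Big(KU\,\Gamma\log(2m)+\sqrt{KUA_i\log(2m\Gamma)}+B_i\log(2m\Gamma)\Big).$$

**(b) Feasible in expectation.** If $B=0$, then
$$\mathsf{Regret}=O\big(\sqrt{KUL^\star}+KU\big),\qquad \mathsf{CCV}=O\Big(\sqrt{KUT\log\big(2+\tfrac{L^\star}{KU}\big)}\Big).$$

**(c) Knapsacks and almost sure feasibility.** If the allowances are zero, then
$$\mathsf{Regret}=O\big(\sqrt{KUL^\star}+KU\big),\qquad \mathsf{CCV}=O\Big(\sqrt{KUL^\star}+KU+B\log\big(2+\tfrac{L^\star}{KU}\big)\Big).$$
Almost sure feasibility is the case $B=0$.

**(d) Square-loss oracles.** In the model of Sarkar and Sinha, suppose that the squared errors for reward and cost, averaged over $p_t$ and summed over $t$, are at most $U$. After a rescaling, $\mathcal E$ holds, and against each benchmark in Section 2.2,
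$$\mathsf{Regret}=O(\sqrt{KUT}),\qquad \mathsf{CCV}=O\Big(\sqrt{KUT\log\big(2+\tfrac T{KU}\big)}+B\log\big(2+\tfrac T{KU}\big)\Big).$$

**(e) Slater's condition.** Let $B=0$ and $L_0=T$. Suppose that every round has some $q_t^\circ$ with $\langle c_t,q^\circ_t\rangle\le b_t-\zeta$, where $\zeta>0$. With either type of oracle,
$$\mathsf{Regret}=O(\sqrt{\omega T}),\qquad \mathsf{CCV}=O\Big(\sqrt{KUT\log\big(2+\tfrac{KU}{\omega\zeta^2}\big)}\Big).$$

Sarkar and Sinha state their oracle bound $U_T$ in expectation. Lemma 9 converts it to the form needed in (d), at a polylogarithmic cost.

For the converse, call a realizable instance *legal* if $B_i=B$, $A_i\le A$ for all $i$, and $L^\star\le L$ on every sample path.

**Theorem 6 (Matching lower bound).** There is an absolute constant $C_0$ with the following property. Let $K\ge3$, or let $K=2$ and $m=1$. Let $A,B\ge0$ and $L>0$, and suppose
$$\sqrt{KUL}\le R\le \frac L{C_0},\qquad U\ge C_0\log\frac{mKL}R,\qquad T\ge C_0\Big(L\log(2m)+A+B\log\frac{mL}R\Big).$$
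Then there are classes with $|\mathcal F|=1$ and $\log|\mathcal G_i|\le U$ for which the following holds. If a learner has $\mathbb P(\mathsf{Regret}\le R,\ \max_i\mathsf{CCV}_i\le V)\ge0.9$ on every legal instance, then
$$V=\Omega\Big(\frac{KUL}{R}\log(2m)+\sqrt{KUA\log\frac{2mL}{R}}+B\log\frac{2mL}{R}\Big).\tag{8}$$

On these classes, exponential weights has error at most $2U$ with probability $0.9$. Theorem 5(a), with $\omega=2R^2/L$ and $L_0=0$, then gives regret $O(R)$ and CCV of the order in (8). The two theorems therefore match.

We prove parts (a)–(d) here. Part (e) is proved in Appendix B, and Theorem 6 in Appendix C.

**Proof of Theorem 5(a).** By (7), $S\le\omega\Gamma^2+27\sqrt{\omega S}$. Hence $\sqrt S\le(27+\Gamma)\sqrt\omega$ and $r\le28\omega\Gamma$. The regret bound follows from (7). So does $Z\le4L^\star+109r=O(\omega\Gamma^2)$. As $r_1\ge\omega$,
$$\Lambda_{T+1,i}\le\Lambda:=1+\log(mZ/r_1)=O(\log(2m\Gamma)).\tag{9}$$

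Fix a resource $i$. Write $z_t=Z_{t,i}$, and drop $i$ elsewhere. Let $\Delta_t=\log(z_{t+1}/z_t)=\Lambda_{t+1}-\Lambda_t$. Since $v_t\le1$, $W_t\ge48$ and $r_{t+1}\le\frac54r_t$,
$$z_t(1+v_t/W_t)\le z_{t+1}\le2z_t .$$
Using $x\le2\log(1+x)$ on $[0,1]$, we obtain
$$\sum_tv_t\le2\sum_tW_t\Delta_t\le16B\Lambda+96KU\sum_t\frac{\Delta_t}{\sigma_t}+96KU\sum_t\frac{\Delta_t}{\epsilon_t}.\tag{10}$$

Since $\Lambda_{t+1}\le2\Lambda_t$, comparison with integrals gives
$$KU\sum_t\frac{\Delta_t}{\sigma_t}\le3\sqrt{KU(1+A)\Lambda},\qquad \sum_t\sigma_tb_t\le2\sqrt{KUA\Lambda}.\tag{11}$$

For the last sum in (10), let $\psi(z)=\min\{mz,\ r,\ r^{3/2}z^{-1/2}\}$. We have $Z_t\ge\max\{r_t,z_t\}$ and $r_t\le\min\{mz_t,r\}$. Therefore
$$\frac1{4\epsilon_t}\le1+\frac{r_t^{3/2}}{\omega\sqrt{Z_t}}\le1+\frac{\psi(z_t)}\omega .$$
Moreover, $\psi(z_t)\le\sqrt2\,\psi(z)$ for $z\in[z_t,z_{t+1}]$. Splitting the integral at $r/m$ and $r$,
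$$\sum_t\psi(z_t)\Delta_t\le\sqrt2\int_0^\infty\psi(z)\frac{dz}z=\sqrt2\,r\,(3+\log m).$$
With (9), this gives
$$\sum_t\Delta_t/\epsilon_t=O(\Lambda+\Gamma\log(2m))=O(\Gamma\log(2m)).\tag{12}$$

Finally, let $E=\sum_t(\sigma_tb_t+v_t)$. Since $\langle\hat c_t,p_t\rangle\le b_t+\sigma_tb_t+v_t$, inequality (2) and Cauchy–Schwarz yield
$$\mathsf{CCV}\le E+2\sqrt{(A+E)U}+U\le2E+2\sqrt{AU}+2U.$$
Substituting (10)–(12),
$$\mathsf{CCV}=O\big(KU\,\Gamma\log(2m)+\sqrt{KUA\Lambda}+B\Lambda\big).\tag{13}$$
Now apply (9). ∎

**Proof of Theorem 5(b)–(d).** Parts (b) and (c) follow from (a) with $\omega=KU$ and $L_0=0$. In (b), use $A,L^\star\le T$ when $KU\le T$, and $\mathsf{CCV}\le T$ otherwise.

For (d), use loss $(3-f)/4$, consumption $(3+g)/4$, allowance $3/4$ and budget $B/4$. The benchmarks remain admissible. All means and clipped predictions lie in $[1/2,1]$, where $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/2$. Thus $\mathcal E$ holds. Apply (a) with $A,L^\star\le T$; the case $KU>T$ is again trivial. ∎

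## 6. Conclusion

Constraints do not prevent first-order regret with adversarial contexts. The unavoidable violation has three sources: testing actions that appear infeasible, resolving consumption near the allowance, and spending a budget without knowing future contexts. Algorithm 1 pays the optimal order for each. Our lower bound uses an adaptive adversary and needs $U$ to be at least logarithmic in $mKL/R$. We have not determined the exact trade-off outside the range of Theorem 6.

## Appendix A. Related Works

**Constrained learning.** Slivkins et al. (2024) and Guo and Liu (2024) give regression-based algorithms for stochastic contexts. Ben Yahmed (2026) obtains $\tilde O(\sqrt T)$ and gap-dependent bounds in that setting, using oracles with pointwise confidence intervals. Yu et al. (2026) remove Slater's condition in online convex optimization. Genalti et al. (2025) prove small-loss regret with $\tilde O(\sqrt{KT})$ violation for bandits without contexts.

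**Ideas used in the algorithm.** Exponentially growing prices and the regret decomposition come from Sinha and Vaze (2024) and Sarkar and Sinha (2026). Log-loss regression, with exploration proportional to the predicted optimal loss, comes from Foster and Krishnamurthy (2021). Choosing a capped multiplier by per-round complementary slackness appears in Pandit et al. (2026). We add the coupling (3) of exploration, multipliers and slack, and the queue-dependent exploration rate.

**Ideas used in the lower bound.** The trade-off between testing and missed opportunities is that of apple tasting (Helmbold et al., 2000). Hiding a good predictor among many follows lower bounds for bandits with expert advice (Chase et al., 2025). Our contexts adapt the posterior matching scheme of Horstein (1963). The growing stakes and the halving of resources follow the knapsack and load-balancing lower bounds of Immorlica et al. (2019) and Azar et al. (1995).

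### A.1 Comparison with Related Works

Each entry gives the order of regret, followed by the order of CCV, for one resource. We write $R_T=\sqrt{KUT}$, $R_\star=\sqrt{KUL^\star}+KU$ and $\Lambda_\star=\log(2+L^\star/(KU))$. With a square-loss oracle, replace $L^\star$ by $T$ in our entries.

| Benchmark | Sarkar and Sinha (2026) | Theorem 5 |
|---|---|---|
| Feasible in expectation | $\sqrt K\,T^{3/4}U^{1/4}$ for both | $R_\star$; $R_T\sqrt{\Lambda_\star}$ |
| Unknown Slater margin $\zeta$ | $\sqrt K\,T^{3/4}U^{1/4}$; $R_T/\zeta$ (time-averaged) | $R_T$; $R_T\sqrt{\log(2/\zeta)}$ |
| Almost surely feasible | $R_T$; $R_T\log T$ | $R_\star$; $R_\star$ |
| Knapsack | $R_T$; $(R_T+B)\log T$ | $R_\star$; $R_\star+B\Lambda_\star$ |

When $\zeta$ is known, Theorem 5(e) with $\omega=KU/\zeta^2$ recovers the pair $(R_T/\zeta,\,R_T)$ of Pandit et al. for adversarial contexts.

Pandit et al. also mention a concurrent October 2026 manuscript of Sarkar and coauthors that bounds the cancellation-free violation. We have not seen it, and we claim no priority for a $\tilde O(\sqrt T)$ rate by itself.

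## Appendix B. Improved Bounds under Slater's Condition

We prove Theorem 5(e). The regret bound follows from part (a) and $\mathsf{Regret}\le T$. For the CCV, we may assume $KU\le T$.

Let $o_t=(\langle c_t,p_t\rangle-b_t)^+$. Mix $q_t^\circ$ into $p_t$ with weight $o_t/(o_t+\zeta)$. The result meets the allowance and increases the loss by at most $o_t/\zeta$. Hence $\mathsf{Regret}\ge-\mathsf{CCV}/\zeta$, and (7) gives $Z\le121r+4\,\mathsf{CCV}/\zeta$.

Since $L_0=T$, we have $r\le\sqrt2\,r_1$ and $r_1\ge\sqrt{\omega T}$. Put $x=\mathsf{CCV}/\sqrt{KUT}$ and $a=\sqrt{KU/\omega}/\zeta$. Then $\Lambda=O(\log(2+ax))$, and (13) yields
$$x^2=O(\log(2+ax))=O(\log(2+a)+x).$$
Thus $x=O(\sqrt{\log(2+a)})$. ∎

## Appendix C. Proof of the Lower Bound

Take $C_0$ sufficiently large. Then $U\ge80$, and $R^2\ge KUL\ge KUR$ gives $R\ge KU$. We bound the parts of (8) separately. The theorem follows by taking the classes that give the largest part.

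Each construction has at most $J$ blocks of $n=\lfloor T/J\rfloor$ rounds. In all remaining rounds, losses, consumptions and allowances are zero. The context identifies the block.

Let $k=2\lfloor(K-1)/2\rfloor$ if $K\ge3$, and $k=1$ if $K=2$. Thus $K/2\le k<K$. We call $k$ of the actions *risky* and give them zero loss. The other actions are *safe*. In block $j$, a safe action has loss $h_j/n$ and consumes exactly the allowance. Let $M_j$ be the total probability that the learner puts on risky actions in block $j$.

### C.1 Hiding a Feasible Action

Let the allowance be $b=A/(nJ)\le1/4$. Let $\rho\in[32R/L,1/2]$ satisfy $n\rho^2\ge KU$. Define
$$N=\lfloor e^{U/2}\rfloor,\qquad \nu=\frac{\rho n}8,\qquad \xi=\max\Big\{\frac{kU}{400n\rho^2},\sqrt{\frac{kUb}{200n\rho^2}}\Big\},\qquad \bar c=b+(1-\rho)\xi .$$
Then $\xi\le1/4$ and $\max\{b,\xi/2\}\le\bar c\le1/2$. Moreover,
$$n\rho^2\xi^2\le\frac{kU\bar c}{200},\qquad \log\frac{N\rho}2\ge\frac U4,\qquad J\nu\xi=\Omega\Big(\frac{JKU}\rho+\sqrt{JKUA}\Big).\tag{14}$$

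A risky action produces a random bit. This bit is its consumption on a set of resources specified by the context. On all other resources it consumes exactly $b$.

The context also contains a table $x_t(a,\theta)\in[0,1]$, indexed by risky actions $a$ and by $\theta\in[N]$. A block may have a *secret* $(a^\circ,\theta^\circ)$. In that case the bit of $a^\circ$ has mean $b+\xi(1-x_t(a^\circ,\theta^\circ))$. All other bits have mean $\bar c$. The secret action therefore meets the allowance whenever $x_t(a^\circ,\theta^\circ)=1$. Let $G_j$ count these rounds in block $j$.

The tables are generated without using the secret. For each risky $a$, the adversary keeps a distribution $w_t^a$ on $[N]$, which is uniform at the start of the block. In each round it does the following.

1. It cuts a circle of length one into arcs of lengths $w^a_t(\theta)$, and draws a uniformly placed arc of length $\rho$.
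2. It sets $x_t(a,\theta)$ to the fraction of arc $\theta$ that is covered, or to zero if arc $\theta$ is empty.
3. If $a$ is played, it updates $w_t^a$ by Bayes' rule, using the means $b+\xi(1-x_t(a,\theta))$.

By construction,
$$\sum_\theta w_t^a(\theta)\,x_t(a,\theta)=\rho.\tag{15}$$

**Lemma 7.** Draw the secret of block $j$ uniformly, independently of the past. Given the past and $a^\circ$, the transcript of the block has the same law as in a block without a secret. Moreover,
$$\mathbb P(M_j\le\nu,\ G_j<2\nu)\le0.3 .$$

*Proof.* Number the rounds of the block $1,\dots,n$. By induction, given $a^\circ$ and the transcript so far, $\theta^\circ$ has law $w_t^{a^\circ}$. By (15), the next bit has conditional mean $\bar c$, whichever risky action is played. This proves the first claim. For the second, we exclude three events.

*(i) The secret action is played often.* Since $a^\circ$ is uniform and independent of the transcript, Markov's inequality gives
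$$\mathbb P\Big(M_j\le\nu,\ \sum_tp_t(a^\circ)>10\nu/k\Big)\le0.1.$$

*(ii) The secret gains weight quickly.* Let $X_t=Nw_t^{a^\circ}(\theta^\circ)$, so $X_1=1$. Let $\tau'$ be the first $t$ with $\sum_{s\le t}p_s(a^\circ)>10\nu/k$, or $n+1$ if there is none. Let $\tau$ be the earlier of $\tau'$ and the first $t$ with $X_t>N\rho/2$.

Given the secret and everything before $a_t$ is drawn, the expected increment of $\log X_t$ is $p_t(a^\circ)\mathrm{KL}_t$. Here $\mathrm{KL}_t$ is the divergence between the law of the secret bit and $\mathrm{Ber}(\bar c)$. The $\chi^2$ bound gives
$$0\le \mathrm{KL}_t\le 2\xi^2\big(x_t(a^\circ,\theta^\circ)-\rho\big)^2/\bar c .$$
By (15), the posterior mean of the right side is at most $2\rho\xi^2/\bar c$. The event $\{t<\tau'\}$ depends only on $a^\circ$ and $p_1,\dots,p_t$. Hence, by (14),
$$\mathbb E\log X_\tau\le\mathbb E\sum_{t<\tau'}p_t(a^\circ)\mathrm{KL}_t\le\frac{10\nu}k\cdot\frac{2\rho\xi^2}{\bar c}\le\frac U{80}.$$
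The likelihood ratio $1/X_t$ is a supermartingale, so $\mathbb E(\log X_\tau)^-\le\mathbb E[1/X_\tau]\le1$. Markov's inequality for $(\log X_\tau)^+$ now gives
$$\mathbb P(X_\tau>N\rho/2)\le\frac{U/80+1}{U/4}\le0.1.$$

*(iii) The secret is rarely covered.* Let $Y_t$ indicate that $x_t(a^\circ,\theta^\circ)=1$ or $X_t>N\rho/2$. An arc of length $w\le\rho/2$ is fully covered with probability $\rho-w$. Thus $Y_t$ has conditional mean at least $\rho/2$. The Chernoff bound gives $\mathbb P(\sum_tY_t<2\nu)\le e^{-\rho n/16}\le0.1$.

Outside these three events, $M_j\le\nu$ implies $\tau=n+1$. It then follows that $G_j=\sum_tY_t\ge2\nu$. ∎

In the constructions below, the mean consumption of each resource is determined by the context and at most one triple $(j,a^\circ,\theta^\circ)$. Each class therefore has size at most $1+JkN\le e^U$.

### C.2 Growing Stakes

Charge every bit to resource 1, and let $h_j=R(16/\rho)^j$ for $j\ge0$. We use two settings:
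$$(J,\rho)=(1,\ 32R/L)\qquad\text{and}\qquad (J,\rho)=\big(\lfloor\log_{64}(L/R)\rfloor,\ 1/2\big).$$
In both, $Jh_J\le L$ and $n\ge L/J\ge h_J$. Hence the losses lie in $[0,1]$, and always playing safe shows that $L^\star\le L$. The condition $n\rho^2\ge KU$ follows from $R^2\ge KUL$ in the first setting, and from $n\ge32R$ in the second.

Consider the instance that stops after block $j$ and has a uniform secret in that block only. Compare the learner with the admissible sequence that plays the secret action when $x_t(a^\circ,\theta^\circ)=1$ and plays safe otherwise. If $M_j\le\nu$ and $G_j\ge2\nu$, then
$$\mathsf{Regret}\ge\frac{h_j\nu}n-\sum_{1\le i<j}h_i=2h_{j-1}-\sum_{1\le i<j}h_i>R.$$
Lemma 7 and the learner's guarantee give $\mathbb P(M_j\le\nu)\le0.4$.

By Lemma 7, the same bound holds in the instance with all $J$ blocks and no secrets. In that instance, the fraction of blocks with $M_j>\nu$ has mean at least $0.6$. It is therefore at least $1/4$ with probability greater than $0.1$. Each unit of risky probability adds $(1-\rho)\xi\ge\xi/2$ to the CCV, so $V\ge J\nu\xi/8$. By (14), the two settings give
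$$V=\Omega(KUL/R)\qquad\text{and}\qquad V=\Omega\big(\sqrt{KUA\log(L/R)}\big).\tag{16}$$

### C.3 Halving the Resources

Let $m\ge2$. Set $J=\lfloor\log_2m\rfloor$, $\rho=32R/L$ and $h_j=L/J$. Then $n\ge L$, so $n\rho^2\ge KU$. Playing safe shows that $L^\star\le L$.

Label $2^J$ of the resources by binary strings of length $J$. Split the risky actions into equal groups $0$ and $1$. Give each block an independent uniform secret, and let $s_j$ be the group that does *not* contain the secret action of block $j$.

The contexts of block $j$ reveal $s_1,\dots,s_{j-1}$. In that block, the bit of an action in group $g$ is charged to the resources whose labels start with $(s_1,\dots,s_{j-1},g)$. A resource is affected by a secret only in the block where its label first differs from $s$, so the bound on the class sizes applies.

Let $\bar M=J\nu/10$. By Lemma 7 and Markov's inequality, with probability at least $1/2$, at most $0.6J$ blocks have both $M_j\le\nu$ and $G_j<2\nu$. Suppose also that $\sum_jM_j\le\bar M$. Then at most $0.1J$ blocks have $M_j>\nu$, so at least $0.3J$ blocks have $G_j\ge2\nu$. Consequently,
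$$\mathsf{Regret}\ge\frac L{Jn}\sum_j(G_j-M_j)\ge\frac{L\nu}{2n}=2R.$$
It follows that $\mathbb P(\sum_jM_j>\bar M)\ge0.4$.

Choose $\alpha_j\in[0,1]$, depending only on $M_1,\dots,M_j$, so that
$$\sum_{i\le j}\alpha_iM_i=\min\Big\{\sum_{i\le j}M_i,\ \bar M\Big\}.$$
Let $M_j'$ be the part of $M_j$ placed on group $s_j$, and let $Y=\sum_j\alpha_jM_j'\in[0,\bar M]$. By Lemma 7, $s_j$ is a fair coin independent of the transcript through block $j$. Hence
$$\mathbb EY=\tfrac12\,\mathbb E\min\Big\{\sum_jM_j,\ \bar M\Big\}\ge\bar M/5,$$
and so $\mathbb P(Y\ge\bar M/10)\ge1/9>0.1$.

The resource labelled $s$ has CCV at least $\xi Y/2$. Thus $V\ge J\nu\xi/200$, and (14) gives
$$V=\Omega\Big(\frac{KUL}R\log m+\sqrt{KUA\log m}\Big).\tag{17}$$

### C.4 The Budget Terms

Now take zero allowances and no secrets, and replace every bit by the constant $B/n$. The condition on $T$ ensures $B/n\le1$.

First use the second setting of Section C.2. If the instance stops after block $j$, it is admissible to play safe in the earlier blocks and risky throughout block $j$. Therefore $M_j\le n/2$ implies
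$$\mathsf{Regret}\ge h_j/2-\sum_{1\le i<j}h_i>R.$$
So $\mathbb P(M_j\le n/2)\le0.1$, and this also holds in the instance with all $J$ blocks. As before, $V\ge JB/8=\Omega(B\log(L/R))$.

Next use the charging rule of Section C.3. Give all $K$ actions zero loss, split them into two nonempty groups, and draw $s$ uniformly. Playing group $1-s_j$ in block $j$ charges each resource in at most one block, so it is admissible. The learner's CCV on resource $s$ lies in $[0,JB]$ and has mean $JB/2$. It is therefore at least $JB/4$ with probability at least $1/3$, which gives $V=\Omega(B\log m)$.

These two bounds, together with (16) and (17), prove (8). ∎

In all of these instances, no action has mean consumption below the allowance. The lower bound therefore also holds when the positive parts are removed from the definition of CCV.

## Appendix D. Auxiliary Lemmas

The first lemma is standard.

**Lemma 8.** Replace each observation by a Bernoulli label with that mean. Feed these labels to an oracle whose log-loss regret against the relevant class is at most $\mathrm{Reg}$ on every sequence. Then, for each $i$, with probability at least $1-\delta$,
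$$\sum_td_{t,i}\le\mathrm{Reg}+2\log(1/\delta).$$

*Proof.* Let $\phi_t$ be the ratio of the predicted to the true probability of the observed label. Condition on everything before $a_t$ is drawn. The identity between Hellinger affinity and Hellinger distance gives $\mathbb E\sqrt{\phi_t}\le1-d_{t,i}/2\le e^{-d_{t,i}/2}$. Hence
$$\mathbb E\prod_t\sqrt{\phi_t}\,e^{d_{t,i}/2}\le1.$$
The regret bound and realizability give $\prod_t\phi_t\ge e^{-\mathrm{Reg}}$. Markov's inequality completes the proof. ∎

**Lemma 9.** Suppose that an oracle for $[-1,1]$-valued observations has expected cumulative squared error at most $U_T$ under every adaptive choice of contexts and actions. Then $T$ copies of it can be combined into an oracle whose squared error, averaged over $p_t$ and summed over $t$, is $O((U_T+\log(2T))\log(2/\delta))$ with probability at least $1-\delta$.

*Proof.* Start an independent copy in every round, and clip all predictions to $[-1,1]$. Consider a reference forecaster that follows the first copy until that copy's squared error on the played actions exceeds $2U_T$. It then switches to the copy that starts in the next round, and repeats.

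By Markov's inequality, each copy that it follows is abandoned with conditional probability at most $1/2$. With probability at least $1-\delta/2$, it therefore uses at most $s=\lceil\log_2(2/\delta)\rceil$ copies and has error at most $s(2U_T+4)$.

Run exponential weights over the at most $T^s$ schedules that use at most $s$ copies (cf. Herbster and Warmuth, 1998). The square loss is exp-concave on $[-1,1]$, so the regret against every schedule is $O(s\log(2T))$.

For any predictable forecast, the excess square loss over the true mean function is bounded. Its conditional mean is the squared error, and its conditional second moment is at most $16$ times that error. Freedman's inequality therefore gives each of the following with probability at least $1-\delta/4$.

- The reference forecaster's total excess loss is at most twice its error plus $O(\log(2/\delta))$. Here we condition on $a_t$.
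- The combined oracle's $p_t$-averaged error is at most twice its total excess loss plus $O(\log(2/\delta))$. Here we do not condition on $a_t$.

Chaining these bounds proves the lemma. ∎

Taking $\delta=1/T$ in Lemma 9 and applying Theorem 5(d) gives expected regret $\tilde O(\sqrt{KT(1+U_T)})$ and expected CCV $\tilde O(\sqrt{KT(1+U_T)}+B)$ under the in-expectation oracle assumption of Sarkar and Sinha.
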